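# Covering numbers and the oracle complexity of variational inequalities with equilibrium and nonexpansive fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly monotone variational inequalities over the common solutions of a Lipschitz pseudomonotone equilibrium problem and a fixed point problem. The mapping $T:C\to C$ is nonexpansive in a norm of $\mathbb R^n$ and can be evaluated only on the convex set $C$. For uniformly convex norms of power type, we characterize the sets $C$ on which approximate solutions can be found with polynomially many evaluations of $T$, each to polynomially many digits. The criterion is a Hadwiger-type covering number of $C$, which gives both an upper and a lower bound on the number of evaluations. In $\ell_p^n$, $1<p<\infty$, polynomially many evaluations suffice on every convex set if and only if $p=2$. For $p\ne2$, exponentially many are needed on a cone defined by $2n$ inequalities, even with randomization and exact values, and even if $T$ is a retraction onto a segment. We count evaluations, not arithmetic operations.

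## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$, and let $C$ be a nonempty closed convex set. Given mappings $G:C\to\mathbb R^n$, $T:C\to C$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the problem $\mathrm{VIEFP}(C,f,T,G)$ reads

$$\text{Find } x^*\in S=S_f\cap \mathrm{Fix}(T)\ \text{ such that }\ \langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S,\tag{1}$$

where $S_f=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$.

For the Euclidean norm, Dinh (2015) extended the method of Maingé (2008) to solve (1) when $f$ is pseudomonotone with respect to $S_f$ and $T$ is demicontractive and closed. Complexity bounds for related Euclidean problems are given by Dvurechensky, Marschner, Shtern, and Staudigl (2025) and by Anagnostides, Farina, Sandholm, and Zhang (2025). In that geometry, every value $T(x)\ne x$ yields a halfspace that contains $\mathrm{Fix}(T)$ and excludes $x$.

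In other norms, the points closer to $T(x)$ than to $x$ need not form a convex set. Viscosity methods then solve an inequality involving the duality mapping, rather than (1) (Xu, 2004). Methods for common solutions usually assume relative nonexpansiveness instead (Takahashi & Zembayashi, 2009). Matsushita and Takahashi (2008) keep nonexpansiveness, but project onto convex hulls of entire sets of approximate fixed points.

Finding *some* approximate fixed point in $\ell_p^n$ is now well understood. On the cube, polynomially many evaluations suffice (Chen, Li, & Yannakakis, 2024; Haslebacher, Lill, Schnider, & Weber, 2025), and polynomial-time methods have appeared (Daskalakis, Farina, & Zhang, 2026; "Polynomial-time fixed-point computation," 2026). These results do not address fixed points that must also satisfy a second constraint.

In this paper, we determine when the second constraint can be added at polynomial cost. Let $N(C,\gamma)$ be the number of balls *centered in $C$* that are needed to cover a ball of $C$ when the radius is reduced by the factor $1-\gamma$. For nonexpansive $T$ and Lipschitz $f$, under assumptions (A1)–(A5) below, we prove the following.

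1. If the norm is uniformly convex of power type, then $N(C,\gamma)\cdot\mathrm{poly}(n,\log\frac1{\gamma\varepsilon})$ evaluations of $T$ give a point that satisfies both constraints to accuracy $\varepsilon$. This point tends to $x^*$ as $\varepsilon\to0$. No error bound, interior point or smoothness of the norm is needed (Theorem 3.4).
2. For every norm and every $C$, an algorithm whose evaluations have error $\delta\le\frac1{8n}$ needs at least about $N(C,\delta/2)/(n^2\log\frac1\delta)$ of them to reach accuracy $\frac1{8n}$ (Theorem 3.5).
3. In $\ell_p^n$, $1<p<\infty$, the covering number is at most $2n+1$ for all $C$ if $p=2$ and $\gamma\le\frac1{8n}$. If $p\ne2$, it is exponential for a polyhedral cone, and on that cone even exact evaluations do not help (Proposition 4.1 and Theorem 4.3).

The lower bounds apply a fortiori to demicontractive mappings. The upper bound is proved for nonexpansive ones.

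Section 2 fixes the model and prepares two tools. Section 3 contains the algorithm and the two general bounds. Section 4 applies them to $\ell_p$ norms.

## 2. Preliminaries

We write $B(z,\rho)$ for the closed balls of $\|\cdot\|$, $B=B(0,1)$, $\mathrm{dist}$ for the associated distance, and $\|\cdot\|_*$ for the dual norm. The Euclidean norm is $|\cdot|$. By the theorem of John (1948), we may choose coordinates in which

$$|x|\le\|x\|\le\sqrt n\,|x|.\tag{2}$$

**Definition 2.1** For $\gamma\in(0,\frac12]$, $N(C,\gamma)$ is the least integer $N$ such that, for all $z\in C$ and $\rho>0$, the set $C\cap B(z,\rho)$ is covered by $N$ balls of radius $(1-\gamma)\rho$ with centers in $C$.

This number is unchanged by translating or dilating $C$. For $C=\mathbb R^n$ and small $\gamma$, it is Hadwiger's covering number of $B$ (see Bezdek & Khan, 2018).

An *instance on $C$* consists of $f,T,G$, a point $x^0\in C$ and a radius $R>0$. With $C_1=C\cap B(x^0,R)$ and $C_2=C\cap B(x^0,2R)$, we assume:

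- (A1) $f$ is $1$-Lipschitz in each variable on $C_2\times C_2$;
- (A2) $f(x,\cdot)$ is convex on $C$ for every $x\in C$;
- (A3) $f$ is pseudomonotone with respect to $S_f$, that is, $f(y,x)\le0$ for $x\in S_f$ and $y\in C$;
- (A4) $\|T(x)-T(y)\|\le\|x-y\|$ for $x,y\in C$;
- (A5) $G$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$ and $\beta$-strongly monotone, and (1) has a solution $x^*\in C_1$.

The constant in (A1) is a normalization, and $x^*$ is unique by strong monotonicity. For the upper bound we also require:

- (B1) there are $q,\kappa\ge2$ with $\|\frac{a+b}2\|\le1-(\|a-b\|/\kappa)^q$ for all $a,b\in B$.

For $\ell_p^n$, $1<p<\infty$, condition (B1) holds with constants depending only on $p$ (Lindenstrauss & Tzafriri, 1979, Section 1.e).

**Definition 2.2** Put $\mathrm{res}(x)=\|x-T(x)\|$. A point $x\in C_1$ is *$\varepsilon$-feasible* if $\mathrm{res}(x)\le\varepsilon R$ and $f(x,y)\ge-\varepsilon R$ for all $y\in C_2$. An *evaluation with error $\delta$* takes a point $x\in C$ and returns some $\tilde T(x)\in C$ with $\|\tilde T(x)-T(x)\|\le\delta R$.

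An algorithm knows all the data except $T$, which it accesses only through evaluations. Other computations are free. Let $d(\varepsilon)$ be the supremum of $\mathrm{dist}(x,S)/R$ over the $\varepsilon$-feasible points. By compactness, continuity and (A2), $d(\varepsilon)\to0$ as $\varepsilon\to0$. In algorithms and proofs we normalize $x^0=0$ and $R=1$.

**Lemma 2.1** *Let $P\subset\mathbb R^n$ be a convex body.*

1. *(John, 1948) There are a point $\bar z$ and an ellipsoid $\mathcal E$ centered at $0$ with $\bar z+\mathcal E\subset P\subset\bar z+n\mathcal E$.*
2. *(Grünbaum, 1960) A halfspace whose boundary passes through the centroid of $P$ contains at most the fraction $1-1/e<e^{-1/3}$ of its volume.*
3. *If an affine function $\ell$ satisfies $|\ell|\le1$ on $P$ and $\ell(y)\ge5n$, then $\mathrm{vol}\,\mathrm{conv}(P\cup\{y\})\ge2\,\mathrm{vol}\,P$.*
4. *Every subset of a ball of radius $\rho$ contains an $\eta$-net with at most $(1+2\rho/\eta)^n$ points.*

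For (3), take the cone with apex $y$ over the largest section of $P$ by a level set of $\ell$. Part (4) is the usual packing bound.

The next lemma is a case of a theorem of Greenberg (1979). Its use for computing fixed points follows Chen et al. (2024) and Haslebacher et al. (2025).

**Lemma 2.2** *Let $Z\subset\mathbb R^n$ be finite and nonempty. Say that $v$ beats $y$ if $\|v-z\|<\|y-z\|$ for more than the fraction $\frac n{n+1}$ of the points $z\in Z$. Then some $y\in C$ is beaten by no $v\in C$.*

*Proof* A sufficiently remote point is farther from every $z\in Z$ than a fixed point of $C$ is, so we may assume that $C$ is compact. If the claim fails, the relatively open sets $O_v=\{y\in C: v\text{ beats }y\}$ cover $C$. A finite partition of unity and Brouwer's theorem give a point $y\in\mathrm{conv}\{v:y\in O_v\}$. By Carathéodory's theorem, $y$ is a convex combination of $n+1$ points $v_i$ that beat it. By counting, some $z$ satisfies $\|v_i-z\|<\|y-z\|$ for every $i$. This contradicts the convexity of the norm. $\square$

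The sets of approximate fixed points need not be convex. We therefore use a scale of their convex hulls. The convexity estimate in the next proof is a finite-dimensional form of an argument of Bruck (1981).

Given $\mu\in(0,1)$ and $D\ge3$, put $\nu=q^{\lceil\log_2(n+1)\rceil}$ and, for $j\ge0$,

$$\sigma=\frac1{4D}\Big(\frac{\mu}{(10\kappa D)^2}\Big)^{\nu},\qquad F_j=\{x\in C\cap 2DB:\mathrm{res}(x)\le\sigma^{j+1}\},\qquad\Omega_j=\mathrm{conv}F_j+\mu B.$$

The sets $\Omega_j$ are compact and convex, decrease with $j$, and contain $\mathrm{Fix}(T)\cap B$.

**Lemma 2.3** *Assume (A4), (A5) and (B1). For $x\in C\cap DB$ and $j\ge0$, one can compute a point $\Pi_j(x)\in F_j$ such that*

$$\|\Pi_j(x)-s\|\le\|x-s\|+4\mu\qquad\forall s\in\Omega_{j+1},\tag{3}$$

*using $O(n^2(j+1)\log\frac1\sigma)$ evaluations with error at most $\sigma^{4(j+1)}$.*

*Proof* Let $r=\sigma^{j+1}$ and $\alpha=r/(4D)$. For $x\in C$, let $U(x)$ be the fixed point of the contraction $y\mapsto\alpha x+(1-\alpha)T(y)$. Then $U$ is nonexpansive and $\|U(s)-s\|\le\mathrm{res}(s)/\alpha$. In particular, $U(x^*)=x^*$. Hence, for $\|x\|\le D$,

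$$\|U(x)\|\le D+2,\qquad\mathrm{res}(U(x))=\alpha\|x-T(U(x))\|\le2\alpha(D+1)\le3r/4 .$$

We first show that $U$ moves the points of $\mathrm{conv}F_{j+1}$ by at most $\mu$. Suppose that it moves $s_0,s_1\in C\cap2DB$ by at most $\xi\in(0,1]$. Let $s\in[s_0,s_1]$ and $r_i=\|s-s_i\|+\xi$. Both $s$ and $U(s)$ lie in $B(s_i,r_i)$ for $i=0,1$. Applying (B1) to their midpoint gives

$$r_0+r_1-2\xi=\|s_0-s_1\|\le r_0\Big(1-\Big(\frac{\|U(s)-s\|}{\kappa r_0}\Big)^q\Big)+r_1 .$$

Since $r_0\le5D$, we get $\|U(s)-s\|\le10\kappa D\,\xi^{1/q}$. Points of $F_{j+1}$ move by at most $4D\sigma$. Every point of their convex hull arises from $\lceil\log_2(n+1)\rceil$ rounds of pairwise convex combinations, so it moves by at most $(10\kappa D)^2(4D\sigma)^{1/\nu}=\mu$.

Consequently, any point of $C$ within $r/8$ of $y^*=U(x)$ belongs to $F_j$ and satisfies (3). To find one, put $\eta=\alpha^2r/64\ge r^4$ and let $Z$ be an $\eta$-net of $2DB$. Take $y$ from Lemma 2.2 and compute $v=\alpha x+(1-\alpha)\tilde T(y)$.

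If $\|y-v\|\le7\eta/\alpha$, then $\|y-y^*\|\le8\eta/\alpha^2=r/8$ and we stop. Otherwise $\|y-y^*\|>3\eta/\alpha$. A net point $z_0$ within $\eta$ of $y^*$ then satisfies

$$\|v-z_0\|\le(1-\alpha)\|y-y^*\|+2\eta<\|y-z_0\| .$$

Keep only those $z\in Z$ that are strictly closer to $v$ than to $y$, and repeat. The point $z_0$ is always kept, while the size of $Z$ is multiplied by at most $\frac n{n+1}$. Lemma 2.1(4) now bounds the number of steps. $\square$

The second tool adapts the Yudin–Nemirovskii reduction of separation to membership (Grötschel, Lovász, & Schrijver, 1988, Section 4.3; see also Lee, Sidford, & Vempala, 2018). In our setting, acceptance and rejection refer to different sets. Put

$$\Lambda=8n^3,\qquad\lambda=\frac1{25600\,n\Lambda^2},\qquad h=\frac{\lambda}{100\,n\Lambda},\qquad J=\lceil2\Lambda/h\rceil+2 .$$

**Lemma 2.4** *Let $K_0\supset\dots\supset K_J$ be convex subsets of $\mathbb R^k$, $k\le n$, that contain the Euclidean unit ball. Suppose that each $u$ with $|u|\le\Lambda$ can be tested at each level $0\le l<J$, where*

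- *acceptance implies that $u$ is within Euclidean distance $h/2$ of $K_l$;*
- *rejection implies that $u\notin K_{l+1}$.*

*If $|m|\le\Lambda-2$ and $m$ is rejected at level $0$, then at most $2nJ$ further tests yield $c$ with $|c|=1$ and*

$$\langle c,z-m\rangle\le\tfrac18\qquad\forall z\in K_J\text{ with }|z|\le\Lambda.$$

*Proof* Let $e=m/|m|$, $v_\perp=v-\langle e,v\rangle e$ and $\Psi(v)=\langle e,v\rangle+64\Lambda|v_\perp|^2$. Starting from $v=m$ and $l=0$, we maintain a point $v$ rejected at level $l$, with $\Psi(v)\le|m|$ and $\langle e,v\rangle\ge0$. These conditions give $|v_\perp|\le\frac18$ and $|v|\le\Lambda-1$. Since $|v|>1$, they also give $\langle e,v\rangle\ge\frac12$.

Let $g=\nabla\Psi(v)=e+128\Lambda v_\perp$ and $c=g/|g|$, and let $(b_i)$ be an orthonormal basis of $c^\perp$. Test the points $v-hc$ and $v-hc\pm\lambda b_i$ at level $l+1$. At each of them, $\Psi$ is at most

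$$\Psi(v)-h+64\Lambda(h^2+\lambda^2)\le\Psi(v)-h/2 .$$

If one is rejected, move there and increase $l$ by one. This preserves the conditions. As $\Psi$ stays nonnegative, there are at most $2\Lambda/h$ moves.

Eventually all the tested points are accepted. Since $v\notin K_{l+1}$, some $a$ with $|a|=1$ satisfies $\langle a,z-v\rangle\le0$ on $K_{l+1}$. Acceptance gives $\langle a,c\rangle\ge-\frac12$ and $|\langle a,b_i\rangle|\le3h/(2\lambda)$. Hence $|a-c|\le3\sqrt n\,h/\lambda$. For $z\in K_J$ with $|z|\le\Lambda$, it follows that $\langle c,z-v\rangle\le2\Lambda|a-c|\le\frac1{16}$. Finally,

$$\langle c,v-m\rangle=\frac{\Psi(v)-|m|+64\Lambda|v_\perp|^2}{|g|}\le\frac{|v_\perp|}2\le\frac1{16}.\qquad\square$$

## 3. A covering-cutting algorithm for VIEFP$(C,f,T,G)$ and a lower bound

The outer loop is a center-of-gravity method. Step 2 is the cut of Solodov and Svaiter (1999), in the form used by Dinh (2015), with a fixed stepsize. The main work lies in Step 3.

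**Algorithm 1.**

**Initialization.** Choose $\varepsilon,\gamma\in(0,\frac12]$. Put $\tau=\varepsilon^2/(250\sqrt n)$ and $V=\{v:|v|\le2\}$.

**Iteration** (repeated $\lceil3n\log(4/\tau)\rceil$ times).

**Step 1.** Let $m$ be the centroid of $V$ and $x$ its Euclidean projection onto $C_1$. If $|m-x|>\tau/2$, set $c=m-x$ and go to Step 5.

**Step 2.** Let $y$ minimize $f(x,\cdot)$ on $C_2$. If $f(x,y)<-\varepsilon$, put $z=x+\frac\varepsilon6(y-x)$, take a subgradient $c$ of $f(z,\cdot)$ on $C_2$ at $z$ with $\|c\|_*\le1$, and go to Step 5.

**Step 3.** If $\|x-\tilde T(x)\|>\varepsilon/2$, compute $c$ by Lemma 3.3 and go to Step 5.

**Step 4.** Record $x$ and set $c=G(x)$. If $c=0$, go to the output.

**Step 5.** Replace $V$ by $\{v\in V:\langle c,v-m\rangle\le0\}$.

**Output.** A recorded point $\hat x$ minimizing $\max_{x'}\langle G(\hat x),\hat x-x'\rangle$, where $x'$ runs over the recorded points.

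Lemma 3.3 uses a second algorithm, which searches a given nonempty compact convex set $H\subset B$ for a fixed point. Write $\psi=\mathrm{dist}(\cdot,H)$. The sets $\Omega_j$ are formed with the parameters

$$\theta=\frac{\gamma h}{80n^3(\Lambda+2)},\quad\mu=\frac{\tau\theta^{n+2}}2,\quad I=\Big\lceil3n\log\frac{512}{\mu\tau^4}\Big\rceil+1,\quad D=2\sqrt n(\Lambda+1)(I+5).$$

**Algorithm 2.**

**Initialization.** Set $j=1+IJ$, $P=\Pi_j(0)+\mu B$ and $t=4$.

**Iteration.** If $t\le\tau$, return any point of $P$. Otherwise put $i=j-J$ and do the following.

**Step 1.** (Rounding) Take $\bar z,\mathcal E$ from Lemma 2.1(1), with semi-axes $a_1\ge\dots\ge a_n$ along orthonormal vectors $e_1,\dots,e_n$. Choose $\omega\in\{\tau\theta,\dots,\tau\theta^{n+1}\}$ so that no semi-axis lies in $(\theta\omega,\omega]$. Let $k$ be the number of semi-axes exceeding $\omega$. With $\mathbb R^0=\{0\}$, put

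$$u(x)=\big(\langle e_l,x-\bar z\rangle/a_l\big)_{l\le k},\qquad x(u)=\bar z+\sum_{l\le k}a_lu_le_l,\qquad A=x(\mathbb R^k).$$

**Step 2.** (Covering) Let $\zeta=h\omega/(8\sqrt n)$ and $\rho=\zeta/(\Lambda+2)+2\mu$. Let $z$ be a point of $C$ nearest to $\bar z$. Cover $C\cap B(z,\rho)$ by at most $N(C,\gamma)$ balls of radius $(1-\gamma)\rho$ that are centered in $C$ and meet this set. For each center $x$, compute $y=\Pi_i(x)$. If $\mathrm{dist}(y,A)\ge\gamma\rho/2$ for one of them, go to Step 4(b) with this $y$.

**Step 3.** (Search in $A$) To test $u$ at level $l$, compute $y=\Pi_{i+l}(x')$, where $x'$ is a point of $C$ nearest to $x(u)$. Accept if $\|y-x(u)\|\le h\omega/2$, and reject otherwise. In the cube $[-6n^2,6n^2]^k$, consider the convex sets

$$M_0=\{u:\psi(x(u))\le t/4+\omega\},\qquad M_{\pm l}=\{u:\psi(x(u))\le t+\omega,\ u_l=\pm6n^2\}\quad(1\le l\le k).$$

For each nonempty set $M$ among them, pick $m\in M$ and repeat the following at most $256\Lambda^2$ times.

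- Test $m$ at level $0$. If it is accepted, take the resulting $y$ to Step 4(a) when $M=M_0$, and to Step 4(b) otherwise.
- If it is rejected, get $c$ from Lemma 2.4 and replace $m$ by the Euclidean projection of $m-c/8$ onto $M$.

If no $m$ is accepted, return "empty".

**Step 4.** (Update) Perform the indicated update, set $j=i$, and begin the next iteration.

- (a) Replace $P$ by $(y+P)/2$ and $t$ by $3t/4$.
- (b) Replace $P$ by $\mathrm{conv}(P\cup\{y\})$ and $t$ by $t+2\omega$.

**Remark 3.1** The subgradient in Algorithm 1 exists because a convex $1$-Lipschitz function on $C_2$ has a convex $1$-Lipschitz extension to $\mathbb R^n$. In Algorithm 2, we have

$$|u(x)-u(x')|\le\|x-x'\|/\omega,\qquad\mu\le\theta\omega/2,\qquad\gamma\rho\ge10n^{5/2}\theta\omega.\tag{4}$$

The covering number enters only through the next lemma. It says that a cover either reveals a new direction of approximate fixed points or certifies that there is none.

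**Lemma 3.1** *Suppose that $P\subset\Omega_j$ and that Algorithm 2 reaches Step 3. Then*

$$\mathrm{dist}(s,A)<\zeta\qquad\forall s\in\Omega_{i+1}\text{ with }|u(s)|\le\Lambda.\tag{5}$$

*Moreover, the test in Step 3 satisfies the hypotheses of Lemma 2.4 with $K_l=u(\Omega_{i+l})$.*

*Proof* Suppose that $s$ violates (5). Moving $s$ toward $\bar z$, we may assume that $\mathrm{dist}(s,A)=\|s-a\|=\zeta$ with $a\in A$. By (4), $|u(a)|\le\Lambda+1$, so $x(-u(a)/(\Lambda+1))\in P$. Hence

$$s':=\bar z+\frac{s-a}{\Lambda+2}=\frac1{\Lambda+2}\,s+\frac{\Lambda+1}{\Lambda+2}\,x\Big(\frac{-u(a)}{\Lambda+1}\Big)\in\Omega_{i+1},$$

and $\mathrm{dist}(s',A)=\|s'-\bar z\|=\rho-2\mu$.

Choose $s''\in\mathrm{conv}F_{i+1}\subset C$ within $\mu$ of $s'$. Since $\|z-\bar z\|\le\mu$, we have $s''\in C\cap B(z,\rho)$. Some center $x$ therefore satisfies $\|x-s''\|\le(1-\gamma)\rho$. By (3) and (4),

$$\mathrm{dist}(\Pi_i(x),A)\ge(\rho-3\mu)-(1-\gamma)\rho-4\mu=\gamma\rho-7\mu\ge\gamma\rho/2 .$$

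Then Step 3 would not have been reached. This proves (5).

The sets $K_l$ are convex and nested. They contain the Euclidean unit ball because $\bar z+\mathcal E\subset\Omega_j$. If $u$ is accepted at level $l$, then $u(y)\in K_l$ and $|u(y)-u|\le h/2$.

Now let $u=u(s)$ with $s\in\Omega_{i+l+1}$ and $|u|\le\Lambda$. The point $x(u)$ is the orthogonal projection of $s$ onto $A$, so (2) and (5) give $\|x(u)-s\|\le\sqrt n\,\zeta$. Hence $\|x'-x(u)\|\le\sqrt n\,\zeta+\mu$, and (3) yields

$$\|y-x(u)\|\le3\sqrt n\,\zeta+5\mu\le h\omega/2 .$$

Thus $u$ is accepted, and rejection implies $u\notin K_{l+1}$. $\square$

**Lemma 3.2** *Under (A4), (A5) and (B1), Algorithm 2 executes Step 1 at most $I$ times. It either returns $y\in\Omega_1$ with $\mathrm{dist}(y,H)\le\tau$, or returns "empty", in which case $H\cap\mathrm{Fix}(T)=\emptyset$.*

*Proof* We show by induction that $P\subset\Omega_j$, that $\psi\le t$ on $P$, and that each update increases

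$$\Phi=\log(\mathrm{vol}\,P/\mathrm{vol}\,B)-4n\log t$$

by at least $\frac13$. Initially, (3) with $s=x^*$ gives $\|\Pi_j(0)\|\le2+4\mu$, so the first two properties hold. Every new point $y$ lies in $\Omega_i$, which preserves the first. Note that $\omega\le\theta t$. There are three cases.

*Case 1: $y$ comes from Step 2.* By (3), $\|y-\bar z\|\le2\rho+5\mu\le\omega$, so $\psi(y)\le t+\omega$. By (2) and (4), some Euclidean unit vector $e$ orthogonal to $A$ satisfies $\langle e,y-\bar z\rangle\ge5n^2\theta\omega$. On $P$ we have $|\langle e,\cdot-\bar z\rangle|\le n\theta\omega$. By Lemma 2.1(3), the volume at least doubles. Thus $\Phi$ gains at least $\log2-8n\theta\ge\frac13$.

*Case 2: $y$ comes from $M_{\pm l}$.* Then $\psi(y)\le t+2\omega$ and $|u_l(y)|\ge5n^2$, while $|u_l|\le n$ on $P$. We conclude as in Case 1.

*Case 3: $y$ comes from $M_0$.* Then $\psi(y)\le t/4+2\omega\le t/2$, so $\psi\le3t/4$ on the new body. Here $\Phi$ gains $n(4\log\frac43-\log2)\ge\frac13$.

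Initially $\Phi=n\log(\mu/256)$. Since $P\subset(1+t)B$, we have $\Phi\le n\log(2/\tau^4)$ as long as $t>\tau$. This gives the bound $I$. Throughout these iterations $i\ge1$ and $t\le I+4$, so all arguments of the maps $\Pi_l$ have norm at most $D$, as Lemma 2.3 requires.

It remains to show that "empty" is not returned when some $z^*\in H\cap\mathrm{Fix}(T)$ exists. Suppose that Step 3 is reached. Let $s=z^*$ if $\max_l|u_l(z^*)|\le8n^2$. Otherwise, let $s$ be the point of $[\bar z,z^*]$ with $\max_l|u_l(s)|=8n^2$. In both cases $s\in\Omega_j$.

Put $\bar m=\frac34u(s)$. By (5), $x(\bar m)$ is within $\omega$ of $\frac14\bar z+\frac34s$. Hence $\bar m$ lies in $M_0$ in the first case, and in some $M_{\pm l}$ in the second. Moreover, $K_J$ contains the Euclidean ball of radius $\frac14$ about $\bar m$.

While this set $M$ is being searched, Lemma 2.4 applied to the point $\bar m+c/4$ gives $\langle c,m-\bar m\rangle\ge\frac18$. Each rejection therefore reduces $|m-\bar m|^2$ by at least $\frac1{64}$. Initially $|m-\bar m|^2<4\Lambda^2$, so some $m$ is accepted. $\square$

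**Lemma 3.3** *Assume (A4), (A5) and (B1). If $x\in C_1$ and $\mathrm{res}(x)>50\sqrt n\,\tau$, then $O(n\log\frac1\tau)$ calls of Algorithm 2 yield $c$ with $|c|=1$ and*

$$\langle c,z-x\rangle\le-\tau\qquad\forall z\in\mathrm{Fix}(T)\cap B.$$

*Proof* If some $s\in\Omega_1$ satisfied $|x-s|<12\tau$, then (3) would give $\|\Pi_0(x)-x\|\le24\sqrt n\,\tau+4\mu$. This would imply $\mathrm{res}(x)\le48\sqrt n\,\tau+8\mu+\sigma\le50\sqrt n\,\tau$. Hence there is $c^*$ with $|c^*|=1$ and $\langle c^*,x-y\rangle\ge12\tau$ for all $y\in\Omega_1$.

We search for $c$ by cutting in the dual space, as in Grötschel et al. (1988). Start with the Euclidean unit ball $V'$. Let $g$ be the centroid of $V'$, and write $g=|g|c$ with $|c|=1$. Run Algorithm 2 on

$$H=\{z\in B:\langle c,z-x\rangle\ge-\tau\}.$$

If the answer is "empty", then $c$ is as required. Otherwise we obtain $y\in\Omega_1$ with $0<|x-y|\le3$ and $\langle g,x-y\rangle\le2\tau$. Replace $V'$ by $\{v\in V':\langle v-g,x-y\rangle\ge0\}$ and repeat.

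Every $v$ with $|v-c^*/2|\le\tau$ satisfies $\langle v,x-y\rangle\ge3\tau$, so it is never removed. By Lemma 2.1(2), there are at most $3n\log\frac1\tau$ cuts. $\square$

We can now prove the upper bound.

**Theorem 3.4** *Assume (A1)–(A5) and (B1), and let $\varepsilon,\gamma\in(0,\frac12]$. There is a polynomial $\Gamma$ in $n$ and $\log\frac\kappa{\gamma\varepsilon}$, depending only on $q$, with the following property. If evaluations have error at most $2^{-\Gamma}$, then Algorithm 1 uses at most*

$$N(C,\gamma)\,\Gamma$$

*evaluations of $T$, together with $O(n\log\frac n\varepsilon)$ convex programs for $f$ and values of $G$. It returns an $\varepsilon$-feasible point $\hat x$ with*

$$\|\hat x-x^*\|\le c_0R\,(\varepsilon+d(\varepsilon))^{1/4}.$$

*Here $c_0$ depends only on $L/\beta$ and $\bar G/(\beta R)$, where $\bar G=\max_{C_1}\|G\|_*$. In particular, $\hat x\to x^*$ as $\varepsilon\to0$.*

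*Proof* An iteration of Algorithm 2 computes at most $N(C,\gamma)+\mathrm{poly}(n)$ points $\Pi_l(x)$, all with $l\le1+IJ$. The numbers $I$, $J$, $\nu$ and $\log\frac1\sigma$ are polynomially bounded. The count and the precision therefore follow from Lemmas 2.3, 3.2 and 3.3.

We may assume that the error is at most $\varepsilon/4$. Recorded points are then $\varepsilon$-feasible. Also, whenever Step 3 calls Lemma 3.3, we have $\mathrm{res}(x)>\varepsilon/4>50\sqrt n\,\tau$.

Consider a cut from Step 2. Since $\|y-x\|\le3$, (A1) gives $\langle c,y-z\rangle\le f(z,y)<-\varepsilon/2$. Hence $\langle c,x-z\rangle\ge\varepsilon^2/12$. By (A3), $\langle c,x^*-z\rangle\le f(z,x^*)\le0$. As $|c|\le\sqrt n$, we obtain

$$\langle c,x^*-x\rangle\le-\tau|c| .$$

The same inequality holds for a cut from Step 3. In both cases $|m-x|\le\tau/2$, so these cuts keep the ball $W=\{v:|v-x^*|\le\tau/2\}$. So do the cuts from Step 1.

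By Lemma 2.1(2), $W$ cannot survive all the iterations. Thus some recorded point $\bar x$ either has $G(\bar x)=0$ or gives a cut that removes a point of $W$. In either case,

$$\langle G(\bar x),\bar x-x^*\rangle\le\sqrt n\,\tau\bar G\le\varepsilon\bar G .$$

Write $d=d(\varepsilon)$ and $r=\|\bar x-x^*\|$. By (1), every recorded $x'$ satisfies $\langle G(x^*),x'-x^*\rangle\ge-\bar Gd$. Strong monotonicity gives $\beta r^2\le\bar G(\varepsilon+d)$. For every recorded $x'$ we also have $\langle G(\bar x),\bar x-x'\rangle\le(2L+\bar G)r+\bar Gd$. By the choice of $\hat x$,

$$\beta\|\hat x-x^*\|^2\le\langle G(\hat x),\hat x-\bar x\rangle+\bar Gr+\bar Gd\le2(L+\bar G)r+2\bar Gd .$$

Since $d\le2$, the estimate follows. $\square$

Next we show that no algorithm avoids the covering number. For $w\in C\setminus\{0\}$, with $0\in C$, define

$$T_w(x)=\max\{0,\ \|w\|-\|x-w\|\}\,\frac w{\|w\|}.\tag{6}$$

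This is a nonexpansive retraction of $C$ onto $[0,w]$. For a linear functional $\ell$ with $\|\ell\|_*\le1$ and a number $a>0$, define

$$f_\ell(x,y)=|\ell(y)-a|-|\ell(x)-a|,\qquad G(x)=x.\tag{7}$$

If $\|w\|\le1$ and $\ell(w)\ge a$, then (A1)–(A5) hold and $S=\{aw/\ell(w)\}$. Every $\varepsilon$-feasible $x$ has $\|x\|\ge\ell(x)\ge a-\varepsilon$, so

$$\|T_w(x)\|\ge a-2\varepsilon.\tag{8}$$

**Theorem 3.5** *Let the norm and $C$ be arbitrary, and let $0<\delta\le\frac1{8n}$. Suppose that a randomized algorithm makes at most $Q$ evaluations and finds a $\frac1{8n}$-feasible point with probability at least $\frac12$, for every instance on $C$ and every choice of answers with error $\delta$. Then*

$$Q+1\ge\frac{N(C,\delta/2)-1}{4n^2\log_2(5/\delta)}.$$

*Proof* Fix $z\in C$ and $\rho>0$. Take $x^0=z$ and $R=\rho$, and normalize them to $0$ and $1$. Let $W$ be a $\delta/2$-net of $C_1$ with at most $(5/\delta)^n$ points, and put $a=\frac1{2n}$. By (2), each $w\in W$ with $\|w\|\ge\frac12$ satisfies $\ell(w)\ge a$ for one of the $2n$ signed coordinate functionals $\ell$.

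Fix $\ell$, run the algorithm on the data (7), and answer every query by $0$. Let $X_\ell\subset C$ consist of its first $Q$ queries and its output, if any.

Now take $w\in W$ with $\ell(w)\ge a$. For the mapping $T_w$, answer $0$ when $\|T_w(x)\|\le\delta$, and answer exactly otherwise. With the same random choices, the two runs agree until the first nonzero answer. By (8), success therefore requires some $x\in X_\ell$ with $\|T_w(x)\|>\delta$. Such a point satisfies $\|x-w\|<1-\delta$. Hence $X_\ell$ meets $B(w,1-\delta)$ with probability at least $\frac12$.

Take $\lfloor n\log_2(5/\delta)\rfloor+1$ independent copies of $X_\ell$. With positive probability, their union meets $B(w,1-\delta)$ for all these $w$. Fix such a union for each $\ell$, and add the point $0$. The balls of radius $1-\delta/2$ about the resulting points cover $C_1$, and there are at most $1+4n^2(Q+1)\log_2(5/\delta)$ of them. $\square$

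Call a family of pairs $(\|\cdot\|,C)$ *tractable* if, for some polynomial $\Gamma$ in $n$ and $\log\frac1\varepsilon$, each pair admits an algorithm that finds $\varepsilon$-feasible points with probability at least $\frac12$ from $\Gamma$ evaluations with error $2^{-\Gamma}$. Theorems 3.4 and 3.5 together give the criterion.

**Corollary 3.6** *A family whose norms satisfy (B1) with common constants is tractable if and only if, for some $k$, all its members satisfy*

$$N\big(C,2^{-n^k}\big)\le n^k .$$

*In that case the deterministic Algorithm 1 achieves a polynomial bound.*

## 4. Application to $\ell_p$ norms

We begin with sets whose covering number is easy to bound.

**Proposition 4.1**

1. *For every norm and every $C$, $N(C,\frac12)\le5^n$.*
2. *For the Euclidean norm and every $C$, $N(C,\frac1{8n})\le2n+1$.*
3. *Suppose that the norm satisfies (B1) and is invariant under sign changes of the coordinates. If $C$ is a product of intervals, then $N(C,(\kappa n)^{-q}/(2n))\le2n+1$.*
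4. *Let the norm be a multiple of the $\ell_p$ norm satisfying (2), where $1<p<\infty$. If $C=C'+\{v:|v|\le r\}$ has diameter $d$, with $C'$ compact and convex and $r>0$, then $N(C,(\frac r{nd})^k)\le2n+1$ for some $k=k(p)$.*

*Proof* Part (1) follows from Lemma 2.1(4). In the other parts, scale so that $\rho=1$ and use $z$ as one center. It remains to cover the points $y=z+w\in C$ with $\frac12\le\|w\|\le1$.

(2) Some coordinate satisfies $|w_i|\ge t:=1/(2\sqrt n)$. Then $|w-t\,\mathrm{sgn}(w_i)e_i|^2\le1-t^2$. Take as centers the projections of the points $z\pm te_i$ onto $C$. Projection does not increase the distance to $y$.

(3) Rescale the coordinates so that $\|e_i\|=1$. Some coordinate satisfies $t:=\frac1{2n}\le|w_i|\le1$. Applying (B1) to $w$ and $w-2w_ie_i$ gives $\|w-w_ie_i\|\le1-(\kappa n)^{-q}$. By convexity, the point $z+t\,\mathrm{sgn}(w_i)e_i\in C$ is within $1-t(\kappa n)^{-q}$ of $y$.

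(4) If the original radius $\rho$ exceeds $2d$, the center $z$ suffices. Otherwise, after scaling and enlarging $C'$, we may take the rounding radius to be $r_0=r/(2d)$. Let $c$ be the Euclidean projection of $z$ onto $C'$. Choose an orthonormal basis $(b_i)$ with $z-c=\vartheta b_1$, $0\le\vartheta\le r_0$. For $0<t\le\min\{r_0,\frac12n^{-3/2}\}$, take as centers the Euclidean projections of the points $z\pm tb_i$ onto $C$.

Let $\|g\|_*=1$ and $\langle g,w\rangle=\|w\|$. Expanding this product in the basis gives $b\in\{\pm b_i\}$ with $\langle g,b\rangle\ge\frac1{2n}$ and $\langle b,w\rangle\ge t$. We claim that $|z+tb-c|\le r_0+t^2/r_0$. This is clear unless $b=b_1$ and $\vartheta>0$, and in that case $\vartheta+t\le\langle b_1,y-c\rangle\le r_0$.

The norm is uniformly smooth of power type $s=\min\{p,2\}$ (Lindenstrauss & Tzafriri, 1979). The center $x$ corresponding to $b$ therefore satisfies

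$$\|y-x\|\le1-\frac t{2n}+K_p(\sqrt n\,t)^s+\frac{\sqrt n\,t^2}{r_0},$$

where $K_p$ depends only on $p$. This is at most $1-\frac t{4n}$ when $t$ is a sufficiently high power of $r_0/n$. $\square$

Part (2) relies on the nonexpansiveness of the projection onto $C$. Among $\ell_p$-sums of a fixed normed space, we shall see that it fails exponentially in every non-Euclidean case. The starting point is in the spirit of the classical characterizations of inner product spaces (Amir, 1986).

**Lemma 4.2** *Let $Y\ne\{0\}$ be a finite-dimensional normed space, let $1\le p<\infty$, and put $\varphi=\|\cdot\|_Y^p$. Unless $p=2$ and $Y$ is Euclidean, there are $v_1,v_2,v_3$ in the unit ball of $Y$ and $g_l\in\partial\varphi(v_l)$ with*

$$\langle g_1+g_2+g_3,\ v_1+v_2+v_3\rangle<0 .$$

*Proof* Suppose that $\nabla\varphi(b)+\nabla\varphi(b')=\nabla\varphi(b+b')$ for almost all pairs $(b,b')$. Integrating in $b'$ against a smooth compactly supported density shows that $\nabla\varphi$ agrees almost everywhere with a continuous map. That map is additive, hence linear. Thus $\varphi$ is a quadratic form, which is the excluded case.

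Since $\nabla\varphi$ is odd, there are therefore points of differentiability $b_1,b_2,b_3$ with $\sum b_l=0$ and $g=\sum\nabla\varphi(b_l)\ne0$. Choose $v$ with $\langle g,v\rangle>0$, and put $v_l=b_l-tv$. As $t\downarrow0$, any subgradients $g_l$ at $v_l$ tend to $\nabla\varphi(b_l)$. The product in question equals $-3t\langle\sum g_l,v\rangle$, so it is negative for small $t>0$. Rescaling puts the $v_l$ in the unit ball. $\square$

**Theorem 4.3** *Let $Y$ and $p$ be as in Lemma 4.2, outside the excluded case. Equip $Y^m$ with the norm $\|x\|=(\frac1m\sum_i\|x_i\|_Y^p)^{1/p}$. There is $a>0$, independent of $m$, such that each $Y^m$ contains a closed convex cone $C$ with the following properties.*

1. *$N(C,\gamma)\ge\frac12e^{a^2m/2}$ for every $\gamma$.*
2. *A randomized algorithm that finds an $\frac a3$-feasible point with probability at least $\frac12$ for every instance on $C$ needs at least $\frac14e^{a^2m/2}-1$ evaluations, even if they are exact. This holds already for one known monotone $f$ and for nonexpansive retractions onto segments.*

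*For $Y=\mathbb R$, the cone is defined by $2m$ linear inequalities.*

*Proof* Let $\bar v$ and $\bar g$ be the averages of the $v_l$ and the $g_l$ from Lemma 4.2. Define

$$a=-\frac{\langle\bar g,\bar v\rangle}{2p},\qquad\ell(x)=-\frac1{pm}\sum_i\langle\bar g,x_i\rangle,\qquad C=\{x:\ a\|x_i\|_Y\le\ell(x),\ i=1,\dots,m\}.$$

The $g_l$ have dual norm at most $p$, so $\|\ell\|_*\le1$. Put $\pi=e^{-a^2m/2}$. We may assume $\pi\le\frac12$, since otherwise both claims are trivial.

Choose independent uniform indices $l_i\in\{1,2,3\}$, and let $w=(v_{l_1},\dots,v_{l_m})$. Then $\|w\|\le1$, and $\ell(w)$ has mean $2a$. By the inequality of Hoeffding (1963), the event $\ell(w)\ge a$ has probability at least $1-\pi\ge\frac12$. On this event, $w\in C$.

Fix $x\in C\setminus\{0\}$ and put $r=\max_i\|x_i\|_Y$. The subgradient inequality gives

$$\|w-x\|^p\ge\|w\|^p-p\,\Xi,\qquad\Xi=\frac1{pm}\sum_i\langle g_{l_i},x_i\rangle .$$

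The variable $\Xi$ is an average of $m$ independent terms in $[-r,r]$, and its mean is $-\ell(x)\le-ar$. Hence $\Pr(\Xi>0)\le\pi$. Conditioning on $\ell(w)\ge a$, we obtain

$$\Pr\big(\|w-x\|<\|w\|\ \big|\ \ell(w)\ge a\big)\le2\pi\qquad\forall x\in C.\tag{9}$$

Thus a ball centered in $C$ with radius less than $1$ contains $w$ with conditional probability at most $2\pi$. This proves (1).

For (2), use the instance (6)–(7) with this conditioned $w$. Fix the random choices of an algorithm that makes $Q$ evaluations. Consider its queries and output when every answer is $0$; these points do not depend on $w$. By (8), it can succeed only if $T_w$ is nonzero at one of them. By (6) and (9), this has probability at most $2\pi(Q+1)$. $\square$

Combining these statements with Theorem 3.4 gives the following.

**Corollary 4.4** *Fix $1<p<\infty$, and consider instances satisfying (A1)–(A5) in the spaces $\ell_p^n$.*

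1. *The family of all closed convex sets is tractable if and only if $p=2$.*
2. *Let $p\ne2$. There are $c_p,\varepsilon_p>0$ such that, for large $n$ and $\varepsilon\le\varepsilon_p$, the worst-case number of evaluations needed for an $\varepsilon$-feasible point lies between $e^{c_pn}$ and $5^n\,\mathrm{poly}(n,\log\frac1\varepsilon)$.*

**Remark 4.1** In the hard instances, each constraint is trivial by itself: $S_f$ is a known hyperplane section of $C$, and $0\in\mathrm{Fix}(T)$. The difficulty comes from the apex of $C$. Indeed, (6) also defines a nonexpansive self-mapping of the Euclidean $2^{-n}$-neighborhood of $C\cap B$. In $\ell_p^n$, $1<p<\infty$, Proposition 4.1(4) shows that the same instances can be solved on that slightly larger set with polynomially many evaluations.

## 5. Conclusion

For uniformly convex norms of power type, the covering number $N(C,\gamma)$ decides whether problem (1), under (A1)–(A5), can be solved approximately with polynomially many finite-precision evaluations of $T$. In $\ell_p^n$, $1<p<\infty$, this is possible on every convex set only for $p=2$. For other values of $p$, boxes and bodies with rounded corners remain tractable, while a cone defined by $2n$ inequalities requires exponentially many evaluations. We have not optimized the polynomial $\Gamma$, and we make no claim about arithmetic running time.
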